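# A Short Proof of the Influence Limiter's Guarantees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fake raters can distort a recommender system. The Influence Limiter of Resnick and Sami counters this by making each rater earn her influence, starting from a reputation of $e^{-\lambda}$. We give short, self-contained proofs of its two guarantees. First, for a convex loss with values in $[0,1]$, the myopic damage done by $n$ identities is at most $ne^{-\lambda}$. Here we condense the original argument to one induction. Second, for the quadratic loss, with independent items, a fixed rating order, honest ratings and an ideal underlying recommender, a rater of informativeness $h$ has expected reputation at least $mh-2\lambda$ after $m$ items. Here we use a single potential function, $\max\{2\log r,\ r-1/r\}$. This proof also removes a logarithmic error term and a restriction on $m$ from the original bound.

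**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Recommender systems, sybils, scoring rules, potential functions

## 1. INTRODUCTION

A recommender system depends on strangers for its ratings. Some of them are informative, while others are *sybils*, identities created by an attacker to promote an item. Trusting newcomers exposes the system to attack, and distrusting them wastes what the honest ones know.

The Influence Limiter of Resnick and Sami [7] bounds both costs. Each rater stakes her reputation, up to a maximum of 1, on improving the current prediction. The size of her stake determines how far the prediction moves. The central claim of [7] has two parts.

- **Limited damage** ([7], Theorem 4). For a convex loss with values in $[0,1]$, the immediate effects of the ratings of $n$ sybils add at most $ne^{-\lambda}$ to the loss, where $e^{-\lambda}$ is the starting reputation.
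- **Limited information loss** ([7], Theorem 7). For the quadratic loss, in the model of honest raters described in section 5.1, a rater of informativeness $h$ who has rated $m\ge(2\lambda+1)/h$ items has expected reputation at least
$$mh-2\lambda-2\log(mh-2\lambda).\tag{1}$$

The first part, which Resnick and Sami call their main manipulation-resistance result, already has a short proof. We reduce it to one chain of two inequalities, but claim no new idea for it. Our contribution concerns the second part, whose proof in [7] rests on two further lemmas and is deferred, with theirs, to a separate appendix.

The difficulty is that reputation grows multiplicatively below 1 and additively above 1. It may cross this threshold many times, and one unlucky item can take it from 1 almost to 0. We follow the potential
$$\Phi(r)=\max\{2\log r,\ r-1/r\}.$$
The first expression grows at the required rate below the threshold, and the second does so above it. Each is the larger one on its own side. Since $\Phi$ is at least as large as both everywhere, crossings need no analysis. Both growth rates come from one elementary inequality, and summing over items gives $mh-2\lambda$ directly, for every $m$.

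Section 1.1 discusses earlier work. Sections 2 and 3 recall the model and the algorithm. Section 4 proves the damage bound, and section 5 proves the information bound. Section 6 concludes.

### 1.1 Related Work

The model, the algorithm, the convexity argument of section 4, and the idea of tracking the logarithm of a small reputation are due to Resnick and Sami [7]. Their scores combine Brier's quadratic rule [2] with Hanson's market scoring rule [4].

Part (b) of our Lemma 2 is Lemma 5 of [7], and we prove it in full. As we recall it, the original proof also differentiates with respect to the earlier prediction, so we claim no credit for that choice. We did not have access to the appendix of [7], and our comparison is with the statements and outline in the published paper. To our knowledge, the potential $\Phi$, the derivation of both growth rates from Lemma 2(a), and the bound $mh-2\lambda$ are new.

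Measuring a bettor's progress by expected log wealth goes back to Kelly [5]. Lemma 2(a) says that the reciprocal of the reputation does not grow in expectation. Inequalities of this kind are familiar from log-optimal investment; see Bell and Cover [1]. Joining two potentials by taking their maximum is a standard device for submartingales and subharmonic functions.

Resnick and Sami [8] later showed that manipulation resistance forces some loss of information. Yu *et al.* [9], Christiano [3], and Radanovic and Faltings [6] prove robustness guarantees for other algorithms in related models. Our proofs do not rely on any of the results cited in this section.

## 2. THE RECOMMENDING PROCESS

The system predicts whether one target user will like each item in a sequence. The target's label is $l=1$ (HI) or $l=0$ (LO), and a prediction is a probability that $l=1$. Each item starts from a default prediction $p_0$. Raters then arrive in order, each at most once per item. After rater $j$'s rating, an underlying recommender proposes a prediction $q_j\in[0,1]$. As in [7], the label is revealed before the next item is considered.

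### 2.1 Loss Functions

Predicting $q$ costs $L(l,q)$. We assume that $L$ takes values in $[0,1]$ and is convex in $q$, the two properties used in the damage analysis of [7]. In section 5, as in Theorem 7 of [7], we take the quadratic loss $L(l,q)=(l-q)^2$. All logarithms are natural.

## 3. THE INFLUENCE LIMITER ALGORITHM

Every reputation $R_j$ starts at $e^{-\lambda}$. For each item, set $\tilde q_0=p_0$ and number the raters in order of arrival. The algorithm replaces $q_j$ by the limited prediction
$$\tilde q_j=(1-\beta_j)\tilde q_{j-1}+\beta_jq_j,\qquad\text{where }\beta_j=\min(1,R_j).$$
When the label arrives, each of these raters receives the update
$$R_j\leftarrow R_j+\beta_j\,[L(l,\tilde q_{j-1})-L(l,q_j)].$$

## 4. BOUNDING THE DAMAGE

**Impact of a rater:** The *myopic impact* of rater $j$ on an item is $L(l,\tilde q_{j-1})-L(l,\tilde q_j)$. Let $\Delta_j$ be the sum of her myopic impacts on the items labelled so far. As in [7], this measure excludes any effect she has by misleading later raters. Ratings and labels in this section are arbitrary.

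**THEOREM 1.** *(Limited Damage) Let $L$ take values in $[0,1]$ and be convex in the prediction. After any number of items, every set $K$ of at most $n$ identities satisfies*
$$\sum_{j\in K}\Delta_j\ \ge\ \sum_{j\in K}R_j-ne^{-\lambda}\ \ge\ -ne^{-\lambda}.$$

PROOF. Whenever $j$ rates an item,
$$-R_j\ \le\ \beta_j[L(l,\tilde q_{j-1})-L(l,q_j)]\ \le\ L(l,\tilde q_{j-1})-L(l,\tilde q_j).\tag{2}$$
The left inequality holds because $0\le\beta_j\le R_j$ and $0\le L\le1$, and the right one is convexity. The middle term is the change in $R_j$, and the last is the change in $\Delta_j$. So the invariant $0\le R_j\le e^{-\lambda}+\Delta_j$, true at the start, is preserved by induction. Sum it over $K$. □

**Remark:** Both inequalities in (2) are instances of the theorem. The left one is its second assertion for $n=1$. The right one is its first assertion for one rater and one item, with $e^{-\lambda}=\beta_j$ and $p_0=\tilde q_{j-1}$. In particular, the theorem holds for all $\lambda$ and $p_0$ only if $L$ is convex.

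Properness of the scoring rule cannot replace convexity. For example, take the proper loss that rounds $q$ to a label, rounding $1/2$ down, and charges 1 for a mistake. If $p_0=1/2$, $q_1=1$ and $l=0$, a single rating has impact $-1$ however large $\lambda$ is.

## 5. BOUNDING THE INFORMATION LOSS

We now show that an informative rater acquires reputation quickly. Throughout this section, $L(l,q)=(l-q)^2$.

### 5.1 Partial Information Model

We use the model of [7]. Each item has a state, drawn independently from a common prior on a finite set $\Omega$, and the state determines the label. The raters come in the same order on every item. The first $j$ ratings reveal which component of a partition $\hat\pi_j$ of $\Omega$ contains the state. Here $\hat\pi_0$ is trivial and $\hat\pi_j$ refines $\hat\pi_{j-1}$. Ratings are honest and the underlying recommender is ideal, meaning that $q_j=E(l\mid\hat\pi_j)$ and $p_0=q_0$.

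The *informativeness* of rater $j$ is
$$h=E[L(l,q_{j-1})-L(l,q_j)]=E[(q_j-q_{j-1})^2].$$
The two expressions agree because $l-q_j$ has mean zero on each component of $\hat\pi_j$.

### 5.2 Analyzing the Reputation

Consider first a single rating. Fix $u,q\in[0,1]$, and let $l=1$ with probability $q$. Put $d=q-u$. The score for moving the prediction from $u$ to $q$ is
$$X=(l-u)^2-(l-q)^2=d^2+2d(l-q),$$
so $E(X)=d^2$. Any label of positive probability has $|l-q|<1$, and hence $X>-1$. Thus reputations stay positive, and the expectations below are finite.

**LEMMA 2.** *(One Rating)*

*(a) For every $r\ge1$, $\ E\dfrac{X}{r+X}\ge0$. Equivalently, $E\dfrac1{r+X}\le\dfrac1r$.*

*(b) $2E\log(1+X)\ge d^2$.*

PROOF. (a) If $q\in\{0,1\}$, then $X=d^2\ge0$ with probability 1. Otherwise put $s=u+q$. The values of $X$ are $a=d(2-s)$ and $b=-ds$, both greater than $-1$, and $ab=-d^2s(2-s)\ge-d^2$. Over a common denominator,
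$$E\frac{X}{r+X}=\frac{rE(X)+ab}{(r+a)(r+b)}\ \ge\ \frac{(r-1)d^2}{(r+a)(r+b)}\ \ge\ 0.$$
The second form follows from $X/(r+X)=1-r/(r+X)$.

(b) Fix $q$, and regard $g(d)=E\log(1+X)$ as a function of $d\in[q-1,q]$. Since $d\cdot\partial X/\partial d=X+d^2$, part (a) with $r=1$ gives
$$d\cdot g'(d)=E\frac{X+d^2}{1+X}=d^2+(1-d^2)\,E\frac{X}{1+X}\ \ge\ d^2.$$
So $g(d)-d^2/2$ is nonincreasing for $d<0$ and nondecreasing for $d>0$. It vanishes at $d=0$, and is therefore nonnegative. □

**THEOREM 3.** *(Reputation Growth) In the model of section 5.1 with the quadratic loss, let rater $j$ have informativeness $h$. After any number $m\ge0$ of items,*
$$E(R_j)\ \ge\ mh-2\lambda.$$

PROOF. For $r>0$, let $\Phi(r)=\max\{2\log r,\ r-1/r\}$. The difference $r-1/r-2\log r$ vanishes at 1 and has derivative $(1-1/r)^2\ge0$. So $\Phi(r)=2\log r$ for $r\le1$, and $\Phi(r)=r-1/r$ for $r\ge1$. In particular, $\Phi(r)\le r$.

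Take one item. Condition on all earlier items and on the component of $\hat\pi_j$ containing the current state. This fixes $r=R_j$, $u=\tilde q_{j-1}$ and $q=q_j$, and the label is 1 with probability $q$. The new reputation is $r'=r+\min(1,r)X$. By Lemma 2,
$$
\begin{aligned}
E\,\Phi(r')&\ \ge\ 2\log r+2E\log(1+X)\ \ge\ \Phi(r)+d^2&&\text{if }r\le1,\\
E\,\Phi(r')&\ \ge\ r+E(X)-E\frac1{r+X}\ \ge\ \Phi(r)+d^2&&\text{if }r\ge1.
\end{aligned}
$$

Now condition only on the earlier items. On each component of $\hat\pi_{j-1}$, the prediction $u$ is constant, being a fixed weighted average of $q_0,\dots,q_{j-1}$, while $q_j$ has mean $q_{j-1}$. The mean minimizes squared error among constants, so
$$E(d^2)=E[(q_j-u)^2]\ \ge\ E[(q_j-q_{j-1})^2]=h.$$
Each item therefore raises $E\,\Phi(R_j)$ by at least $h$. After $m$ items,
$$E(R_j)\ \ge\ E\,\Phi(R_j)\ \ge\ \Phi(e^{-\lambda})+mh\ \ge\ mh-2\lambda.\qquad\square$$

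When $m\ge(2\lambda+1)/h$, we have $\log(mh-2\lambda)\ge0$. Theorem 3 thus implies the bound (1), which is Theorem 7 of [7], over its whole range.

**Remark:** The natural potentials on the two sides of the threshold are $2\log r$ and $r-1$. They meet at $r=1$, but near that point each is the *smaller* one on its own side, so a crossing loses potential. Replacing $r-1$ by $r-1/r$ reverses the order. Lemma 2(a) shows that this replacement does not slow the expected growth.

**COROLLARY 4.** *(Limited Information Loss) Under the assumptions of Theorem 3, $E(\Delta_j)\ge mh-2\lambda-e^{-\lambda}$.*

PROOF. Apply Theorem 1 with $K=\{j\}$ and $n=1$, take expectations, and use Theorem 3. □

**Remark:** Take the quadratic loss and $\lambda=\log(cn)$. Then $n$ sybils cause myopic damage at most $1/c$. In the model of section 5.1, a rater's expected impact falls short of its value $mh$ without influence limits by at most $2\log(cn)+1/(cn)$, however many items she rates. Resnick and Sami describe this shortfall informally as about $2\lambda$, although (1) allows it to grow with $m$. Corollary 4 proves their estimate uniformly in $m$.

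## 6. CONCLUSION AND FUTURE WORK

Both guarantees of the Influence Limiter can be read from the chain
$$\Delta_j+e^{-\lambda}\ \ge\ R_j\ \ge\ \max\{0,\Phi(R_j)\}.$$
The lower bound 0 limits the myopic damage of any identity. The lower bound $\Phi$ limits the information lost from an honest rater, because in the quadratic model of section 5 its expectation grows by at least $h$ per item.

Lemma 2 uses the algebra of the quadratic loss, and it would be useful to know which other bounded convex scoring rules admit a similar potential. Our analysis also shares the limitations of the original: it does not cover delayed labels, selective labelling by the target, or attacks that work by misleading later raters.
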